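# A distributed projection neurodynamic approach without local convexity: quasiconvex total costs and a penalty threshold of sharp order

Claude

*Autonomous unpublished manuscript*

**Abstract** Luan, Wen and Qin proved that a projection network with exact penalties converges to an optimal solution when all local costs and constraints are convex. We show that the same network needs generalized convexity only of the problem as a whole. Let the graph be undirected and connected, the local functions Clarke regular, and the private sets compact and convex, and assume Slater-type conditions. Above an explicit penalty threshold, agents that start in their own sets agree and become feasible in finite time. If the feasible set is convex and the total cost is quasiconvex, they converge to one KKT point, which is optimal if the total cost is pseudoconvex. Without inequality constraints, and for \(L\ge\Delta\ge24r\), the threshold has order \(NL\Delta/(\kappa r)\). Here \(N\) is the number of agents, \(\kappa\) the edge connectivity, \(L\) a Lipschitz constant, \(\Delta\) a diameter and \(r\) an inradius. This order is necessary on every connected graph: below it, states in \(\mathbb R^4\) can oscillate forever although the total cost is a convex quadratic. For convex total costs we also prove \(O(1/t)\) rates for value and velocity, and a path-length bound whose dimensional factor does not involve \(N\). For convex local data, such estimates need only a KKT point and a parameter above the least exact one.

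**Keywords** Distributed nonconvex optimization · Exact penalty · Projection operator · Quasiconvexity · Finite-time consensus

## Introduction

In distributed optimization, agents on a communication graph minimize a sum of private costs under private constraints. Most continuous-time methods enforce agreement through multipliers, which enlarge the state. Exact penalties on the differences between neighbors avoid these extra variables [18, 21, 27].

Luan, Wen and Qin [21] combined such penalties with the projection dynamics studied in [2, 4]. Their main theorem [21, Theorem 4] gives convergence to one optimal solution for a sufficiently large penalty parameter. It assumes convex local costs and constraints, a common compact set, a bounded inequality region and a Slater point. It gives no rate.

The optimization problem depends only on the total cost and the feasible set, so one may ask whether the local data must be convex. Several results address nonconvex local costs:

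- The authors of [13] treated a convex sum of costs with Lipschitz gradients, using diminishing steps.
- The authors of [20] bounded the regret for strongly pseudoconvex sums.
- For general nonconvex problems, [15, 26] established convergence to the set of stationary points.

In the centralized setting, [1] treated pseudoconvex costs with a different network. The authors of [6] proved convergence of projection dynamics for smooth nonconvex costs, under a step-size restriction and the Kurdyka–Łojasiewicz property.

We keep the network of [21] and allow each agent its own set. The contributions are as follows.

1. For compact sets, under Slater-type conditions and above an explicit threshold, the local functions need only be regular. A convex feasible set and a quasiconvex total cost give convergence to one KKT point, and a pseudoconvex total cost gives convergence to one optimal solution (Theorem 3). No smoothness, growth condition or vanishing gain is used.
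2. The part of the threshold that enforces agreement has the optimal order on every connected graph, for problems without inequality constraints and \(L\ge\Delta\ge24r\) (Theorem 4). Unlike the threshold in [21], it must depend on the shape of the constraint set.
3. For a convex total cost, value and velocity decay like \(1/t\) after the finite transient, and the remaining path length is bounded. The constants do not depend on the network (Theorem 5).
4. For convex local data with a KKT point, convergence and estimates of the same kind hold without boundedness or Slater's condition, for every parameter above the least exact one (Theorem 6). This strengthens [21, Theorem 4] in its own setting.

"Preliminaries" collects the tools, and "Problem description and equivalent form" introduces the penalties and assumptions. "Main results" contains the convergence theory. "Examples and applications" gives analytic examples, and the last section lists open questions.

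## Preliminaries

Norms are Euclidean, and \(\mathbf 1\otimes v=\operatorname{col}(v,\dots,v)\). For a nonempty closed convex set \(C\), \(N_C\) is the normal cone and \(P_C\) the projection. Recall that \(p=P_C(y)\) if and only if \(p\in C\) and \(\langle p-y,z-p\rangle\ge0\) for all \(z\in C\).

The edge connectivity \(\kappa\) of a connected graph is the least number of edges whose removal disconnects it. By Menger's theorem, any two nodes are joined by \(\kappa\) edge-disjoint paths.

**Definition 1** [8] A locally Lipschitz function \(\phi:\mathbb R^d\to\mathbb R\), with Clarke subdifferential \(\partial\phi\), is *regular* if its directional derivatives exist and \(\phi'(x;v)=\max_{\xi\in\partial\phi(x)}\langle\xi,v\rangle\).

Convex functions, \(C^1\) functions and finite maxima of regular functions are regular.

**Proposition 1** [8, 11] Let \(\phi\) be regular.

1. \(\partial\phi\) is locally bounded and upper semicontinuous, with nonempty compact convex values.
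2. Nonnegative combinations of regular functions are regular, and the sum rule holds with equality. The subdifferential of \(\max\{0,\phi\}\) at \(x\) is \(\{0\}\), \([0,1]\partial\phi(x)\) or \(\partial\phi(x)\), according as \(\phi(x)\) is negative, zero or positive.
3. If \(x(\cdot)\) is absolutely continuous, then for a.e. \(t\), \(\frac{d}{dt}\phi(x(t))=\langle\xi,\dot x(t)\rangle\) for all \(\xi\in\partial\phi(x(t))\).

**Definition 2** A regular function \(\phi\) is *quasiconvex* on a convex set \(X\) if its sublevel sets in \(X\) are convex. It is *pseudoconvex* on \(X\) if \(\phi(z)\ge\phi(x)\) whenever \(x,z\in X\) and \(\langle\xi,z-x\rangle\ge0\) for some \(\xi\in\partial\phi(x)\).

Pseudoconvexity implies quasiconvexity. Indeed, at an interior maximum of \(\phi\) on a segment, regularity makes every subgradient orthogonal to the segment, so the endpoint values are no smaller.

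**Proposition 2** (a case of Whitney's theorem [26]) Let \(A\subset\mathbb R^d\) be compact and \(v:A\to\mathbb R^d\) continuous. Suppose that \(\langle v(a_k),b_k-a_k\rangle/\|b_k-a_k\|\to0\) whenever \(a_k\ne b_k\) in \(A\) tend to a common limit. Then some \(\psi\in C^1(\mathbb R^d)\) satisfies \(\psi=0\) and \(\nabla\psi=v\) on \(A\).

**Proposition 3** [9, 22] There is a least constant \(\ell_d\in[1,\infty)\) with the following property. For every convex \(\phi:\mathbb R^d\to\mathbb R\), every bounded solution of \(\dot y\in-\partial\phi(y)\) on \([0,\infty)\) converges and has length at most \(\ell_d\|y(0)-y(\infty)\|\).

The next lemma is a polygonal analogue of the realization theorem in [10].

**Lemma 1** Let \(z_1,\dots,z_J\in\mathbb R^d\) and \(u_k=z_{k+1}-z_k\ne0\). If \(\langle u_k,z_j-z_{k+1}\rangle>0\) for all \(j\ge k+2\), then \(\sum_k\|u_k\|\le\ell_d\|z_1-z_J\|\).

*Proof* Put \(\phi_J=0\) and define backwards
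\[
\phi_k=\max\{\phi_{k+1},\ \phi_{k+1}(z_{k+1})-\lambda_k\langle u_k,\cdot-z_{k+1}\rangle\}.
\]
For some \(c>0\), we have \(\langle u_k,z-z_{k+1}\rangle\ge c\|z-z_{k+1}\|\) on the convex hull of \(z_{k+1},\dots,z_J\). The function \(\phi_{k+1}\) is Lipschitz. Hence, for large \(\lambda_k>0\), it attains the maximum on this hull, while the new affine function attains it on \([z_k,z_{k+1}]\).

It follows that \(-\lambda_ku_k\in\partial\phi_1\) on \([z_k,z_{k+1}]\) for every \(k\), and \(0\in\partial\phi_1(z_J)\). The polygon is therefore a subgradient trajectory of \(\phi_1\), and Proposition 3 applies. ∎

## Problem description and equivalent form

Consider \(N\ge2\) agents and the problem
\[
\min\ f(x)=\sum_{i=1}^Nf_i(x)\quad\text{s.t.}\quad g_{ij}(x)\le0\ (1\le j\le m_i),\quad x\in\Omega_i\subseteq\mathbb R^n\quad(1\le i\le N). \tag{1}
\]
Write \(X\) for its feasible set and \(f^*\) for its optimal value. Put \(\Omega=\bigcap_i\Omega_i\) and \(\boldsymbol\Omega=\prod_i\Omega_i\). The following assumption is in force throughout.

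**Assumption 1** The functions \(f_i,g_{ij}\) are regular, and the sets \(\Omega_i\) are nonempty, closed and convex. The graph \(\mathcal G=(\mathcal V,\mathcal E)\) is undirected and connected, with edge connectivity \(\kappa\).

A point \(x^*\in X\) is a *KKT point* if there are \(\lambda_{ij}\ge0\) with \(\lambda_{ij}g_{ij}(x^*)=0\) and vectors \(y_i\) such that
\[
y_i\in\partial f_i(x^*)+\sum_j\lambda_{ij}\partial g_{ij}(x^*)+N_{\Omega_i}(x^*),\qquad\sum_iy_i=0.
\]

As in [21], for \(\mathbf x=\operatorname{col}(x_1,\dots,x_N)\) define
\[
D_i=\sum_j\max\{0,g_{ij}\},\qquad T(\mathbf x)=\sum_{\{i,j\}\in\mathcal E}\|x_i-x_j\|,
\]
\[
h_\sigma(\mathbf x)=\sum_if_i(x_i)+\sigma\sum_iD_i(x_i)+\sigma^2T(\mathbf x).
\]
Menger's theorem gives
\[
T(\mathbf x)\ge\kappa\max_i\|x_i-x_1\|. \tag{2}
\]
The elements \(\boldsymbol\zeta\in\partial T(\mathbf x)\) are exactly the vectors with blocks \(\zeta_i=\sum_{j:\{i,j\}\in\mathcal E}\zeta_{ij}\), where \(\zeta_{ij}=-\zeta_{ji}\in\partial\|\cdot\|(x_i-x_j)\). In particular,
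\[
\sum_i\zeta_i=0,\qquad\langle\boldsymbol\zeta,\mathbf x\rangle=T(\mathbf x). \tag{3}
\]

For convex data, the standard exact penalty argument takes the following form.

**Theorem 1** Let all \(f_i,g_{ij}\) be convex, and let (1) have a KKT point. Then there is a least \(\sigma_*\ge0\) with \(h_{\sigma_*}\ge f^*\) on \(\boldsymbol\Omega\). For \(\sigma>\sigma_*\) and \(\mathbf x\in\boldsymbol\Omega\),
\[
h_\sigma(\mathbf x)-f^*\ge(\sigma-\sigma_*)\sum_iD_i(x_i)+(\sigma^2-\sigma_*^2)T(\mathbf x). \tag{4}
\]
For such \(\sigma\), the minimizers of \(h_\sigma\) on \(\boldsymbol\Omega\) are exactly the points \(\mathbf 1\otimes x^*\) with \(x^*\) optimal for (1), and they exist.

*Proof* Let \(x^*\) be a KKT point. If \(\sigma\ge\lambda_{ij}\) for all \(i,j\), convexity gives
\[
f_i(x_i)+\sigma D_i(x_i)\ge f_i(x^*)+\langle y_i,x_i-x^*\rangle\qquad(x_i\in\Omega_i).
\]
By (2), \(\sum_i\langle y_i,x_i-x^*\rangle=\sum_i\langle y_i,x_i-x_1\rangle\ge-T(\mathbf x)\sum_i\|y_i\|\). Thus \(h_\sigma\ge f(x^*)\) on \(\boldsymbol\Omega\) for large \(\sigma\), and in particular \(f(x^*)=f^*\).

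Since \(h_\sigma\) is continuous and nondecreasing in \(\sigma\), the least value \(\sigma_*\) exists. Subtracting \(h_{\sigma_*}\) from \(h_\sigma\) gives (4), which identifies the minimizers. ∎

For nonconvex local data we use two further assumptions.

**Assumption 2**

1. Each \(\Omega_i\) has diameter at most \(\Delta\). There are \(c\in\Omega\) and \(r>0\) such that \(\Omega\) contains every point of the affine hull of \(\bigcup_i\Omega_i\) within distance \(r\) of \(c\).
2. There are \(\hat x\in\Omega\) and \(\hat g>0\) such that \(\langle\eta,x-\hat x\rangle\ge\hat g\) whenever \(x\in\Omega\), \(g_{ij}(x)\ge0\) and \(\eta\in\partial g_{ij}(x)\).

Under Assumption 2 we have \(\hat x\in X\). Let \(L\) and \(K\) bound the norms of the elements of \(\partial f_i\) and \(\partial D_i\), respectively, on \(\Omega_i\), for all \(i\). Without inequality constraints, \(K=0\) and \(\hat g\) may be arbitrarily large.

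**Assumption 3** The set \(X\) is convex, and \(f\) is quasiconvex on \(X\).

**Remark 1** The hypotheses of [21] imply Assumptions 1–3. For a common compact set, take \(c\) in its relative interior. For convex constraints with a Slater point \(\hat x\), take \(\hat g=\min_{i,j}(-g_{ij}(\hat x))\).

## Main results

### Continuous-time neurodynamic approach

The network of [21] is
\[
\dot{\mathbf x}\in-\mathbf x+P_{\boldsymbol\Omega}\bigl(\mathbf x-\partial h_\sigma(\mathbf x)\bigr),\qquad\mathbf x(0)\in\boldsymbol\Omega, \tag{5}
\]
with \(\sigma>0\). By Proposition 1, agent \(i\) obeys
\[
\dot x_i=-x_i+P_{\Omega_i}(x_i-u_i-\sigma\eta_i-\sigma^2\zeta_i),\qquad u_i\in\partial f_i(x_i),\quad\eta_i\in\partial D_i(x_i),\quad\boldsymbol\zeta\in\partial T(\mathbf x).
\]
We first study the general system
\[
\dot x=-x+P_C(x-\xi),\qquad\xi\in\partial\phi(x),\qquad x(0)\in C, \tag{6}
\]
where \(\phi\) is regular and \(C\subseteq\mathbb R^d\) is closed and convex. A solution is a locally absolutely continuous curve that satisfies (6) almost everywhere. We write \(p=x+\dot x\).

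The right-hand side need not have convex values, so existence requires an argument. For convex \(\phi\), see [2].

**Theorem 2** System (6) has a solution from every point of \(C\). Every solution stays in \(C\), and every bounded maximal solution is defined on \([0,\infty)\).

*Proof* Let \(\phi_k\) be the mollification of \(\phi\) at scale \(1/k\). The equations \(\dot x_k=-x_k+P_C(x_k-\nabla\phi_k(x_k))\), with the given initial value, have uniformly Lipschitz solutions on a common interval \([0,\tau]\). Along a subsequence, \(x_k\to x\) uniformly, while \(\dot x_k\rightharpoonup\dot x\) and \(\xi_k:=\nabla\phi_k(x_k)\rightharpoonup\xi\) in \(L^2\).

Proposition 1 gives \(\operatorname{dist}(\xi_k(t),\partial\phi(x(t)))\to0\). By Mazur's lemma, \(\xi\in\partial\phi(x)\) and \(p\in C\) almost everywhere. The chain rule then gives
\[
\int_0^\tau\langle\xi_k,\dot x_k\rangle=\phi_k(x_k(\tau))-\phi_k(x(0))\longrightarrow\phi(x(\tau))-\phi(x(0))=\int_0^\tau\langle\xi,\dot x\rangle .
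\]
Put \(w=P_C(x-\xi)\). The projection inequality gives \(\int_0^\tau\langle\xi_k+\dot x_k,x_k+\dot x_k-w\rangle\le0\). By the preceding limit and weak lower semicontinuity of the \(L^2\) norm,
\[
0\ge\int_0^\tau\langle p-(x-\xi),p-w\rangle\ge\int_0^\tau\|p-w\|^2 .
\]
Thus \(x\) solves (6).

For any solution, integration of \(\dot x+x=p\in C\) shows that, for \(\delta>0\),
\[
x(t+\delta)=e^{-\delta}x(t)+(1-e^{-\delta})w\quad\text{for some }w\in C. \tag{7}
\]
Hence \(C\) is invariant. A bounded solution is Lipschitz, so it can be continued past any finite endpoint. ∎

Along any solution, for a.e. \(t\),
\[
\langle\xi+\dot x,z-p\rangle\ge0\qquad(z\in C). \tag{8}
\]
Put \(a=-\langle\xi+\dot x,\dot x\rangle\). Taking \(z=x\) shows that \(a\ge0\). The chain rule and (8) give
\[
\frac{d}{dt}\phi(x)=-a-\|\dot x\|^2,\qquad\frac{d}{dt}\frac12\|x-z\|^2\le a+\langle\xi,z-x\rangle\quad(z\in C). \tag{9}
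\]

**Theorem 3** Let Assumptions 1 and 2 hold, and let \(\sigma\) be so large that
\[
\alpha:=\kappa r-\frac{N\Delta(L+\sigma K+\Delta/4)}{\sigma^2}>0,\qquad\beta:=\hat g-\frac{N\Delta(L+\Delta/4)}{\sigma}>0. \tag{10}
\]
Put \(D=\sum_iD_i\), \(t_1=\ln(1+T(\mathbf x(0))/\alpha)\) and \(t_2=t_1+\beta^{-1}\max_\Omega D\). Every maximal solution of (5) is global and has the following properties.

1. For \(t\ge t_1\), all agents have the same state \(y(t)\). It solves (6) with \(C=\Omega\) and \(\phi=(f+\sigma D)/N\).
2. For \(t\ge t_2\), \(y(t)\in X\).
3. Under Assumption 3, \(y(t)\) converges to a KKT point \(x^*\). If, in addition, \(f\) is pseudoconvex on \(X\), then \(x^*\) is optimal for (1).

*Proof* Global existence follows from Theorem 2.

*Step 1: agreement.* Consider a.e. \(t\) with \(T=T(\mathbf x(t))>0\). Define
\[
m=\max_i\|x_i-x_1\|,\qquad z_i=c-\frac rm(x_i-x_1).
\]
Assumption 2 gives \(z_i\in\Omega\). By (2), (3) and the chain rule,
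\[
\langle\boldsymbol\zeta,\mathbf z\rangle=-\frac{rT}{m}\le-\kappa r,\qquad\langle\boldsymbol\zeta,\mathbf p\rangle=T+\dot T.
\]
Apply (8) at \(\mathbf z\), and use \(\langle p_i-x_i,z_i-p_i\rangle\le\|z_i-x_i\|^2/4\). This yields
\[
\sigma^2(T+\dot T+\kappa r)\le\sum_i\langle u_i+\sigma\eta_i+p_i-x_i,\ z_i-p_i\rangle\le N\Delta(L+\sigma K+\Delta/4).
\]
Thus \(\dot T\le-T-\alpha\) a.e. on \(\{T>0\}\). So \(T\) vanishes by time \(t_1\) and remains zero.

For a.e. \(t\ge t_1\), both \(y\) and \(p=y+\dot y\) belong to every \(\Omega_i\). Put \(u=\sum_iu_i\in\partial f(y)\) and \(\eta=\sum_i\eta_i\in\partial D(y)\). Applying (8) at \(\mathbf 1\otimes v\) and using (3), we obtain
\[
\langle u+\sigma\eta+N\dot y,\ v-p\rangle\ge0\qquad(v\in\Omega). \tag{11}
\]
This says that \(p=P_\Omega(y-\xi)\) with \(\xi=(u+\sigma\eta)/N\), which proves part 1.

*Step 2: feasibility.* If \(D(y)>0\), Proposition 1 and Assumption 2 give \(\langle\eta,y-\hat x\rangle\ge\hat g\). Taking \(v=\hat x\) in (11) gives \(\sigma\langle\eta,p-\hat x\rangle\le N\Delta(L+\Delta/4)\). Hence, for a.e. such \(t\),
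\[
\frac d{dt}D(y)=\langle\eta,p-\hat x\rangle-\langle\eta,y-\hat x\rangle\le-\beta.
\]
This proves part 2.

*Step 3: convergence.* For \(t\ge t_2\) we have \(\phi(y)=f(y)/N\). By (9), this function is nonincreasing and \(\dot y\in L^2(t_2,\infty)\). Choose times tending to infinity at which (11) holds and along which
\[
\dot y\to0,\qquad y\to x^*\in X,\qquad u\to u^*\in\partial f(x^*),\qquad\eta\to\eta^*\in\partial D(x^*).
\]
Then \(-(u^*+\sigma\eta^*)\in N_\Omega(x^*)\). The relative interiors of the \(\Omega_i\) all contain \(c\), so \(N_\Omega=\sum_iN_{\Omega_i}\) [24, Corollary 23.8.1]. By Proposition 1, \(x^*\) is a KKT point. Moreover, \(f(x^*)\le f(y(t))\) for all \(t\ge t_2\).

The regular function \(D\) vanishes on the convex set \(X\). Therefore
\[
\langle\eta,z-x\rangle\le D'(x;z-x)=0\qquad(x,z\in X,\ \eta\in\partial D(x)). \tag{12}
\]
Quasiconvexity gives \(\langle u,x^*-y\rangle\le f'(y;x^*-y)\le0\). Thus \(\langle\xi,x^*-y\rangle\le0\), and (9) shows that
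\[
\frac12\|y-x^*\|^2+\frac{f(y)-f(x^*)}N
\]
is nonincreasing on \([t_2,\infty)\). Both terms are nonnegative, and their sum tends to zero along the chosen times. Hence \(y(t)\to x^*\).

Finally, (12) gives \(\langle u^*,z-x^*\rangle\ge-\sigma\langle\eta^*,z-x^*\rangle\ge0\) for all \(z\in X\). If \(f\) is pseudoconvex on \(X\), then \(x^*\) is optimal. ∎

**Remark 2** Finite-time agreement by discontinuous coupling and finite-time entry into the feasible region are known for other networks [11, 16, 19]. In (5) the coupling acts through a projection, which can suppress it. The test point in Step 1 overcomes this difficulty. Step 3 combines the Lyapunov function of [4, 21] with the comparison argument for quasiconvex descent in [17].

**Remark 3** Theorem 3 remains valid if, from time \(t_1\) on, the graph switches among undirected graphs of edge connectivity at least \(\kappa\), finitely often on bounded intervals. At each switch \(T=0\) for the new graph, so Step 1 preserves agreement. If the agents start from a common point, then \(t_1=0\) and no dwell time is needed.

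### Sharpness of the penalty threshold

Without inequality constraints, and for \(L\ge\Delta\), Theorem 3 applies whenever
\[
\sigma^2>\frac54\,\frac{NL\Delta}{\kappa r}.
\]
The next theorem shows that this order is necessary for convergence itself.

**Theorem 4** Let \(\mathcal G\) be any connected undirected graph with \(N\ge2\), and let \(L\ge\Delta\ge24r>0\). There is an instance of (1) in \(\mathbb R^4\) with the following properties.

1. It has a common set, no inequality constraints, and satisfies Assumptions 1–3 with these constants.
2. Its local costs are \(C^1\), and their sum is a convex quadratic.
3. Whenever \(\sigma^2\le\frac1{288}\frac{NL\Delta}{\kappa r}\), system (5) has a global solution along which no agent's state converges.

*Proof* Scaling states by \(\lambda\), costs by \(\lambda^2\) and \(\sigma^2\) by \(\lambda\) preserves (5) and multiplies \(L,\Delta,r\) by \(\lambda\). We may therefore assume \(\Delta=6\). Put \(\varepsilon=4r\le1\) and \(\delta=1/N\). Write points of \(\mathbb R^4\) as \((y,w,z)\) with \(y\in\mathbb R^2\), and let
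\[
\Omega_i=[-2,2]^2\times W,\qquad W=\{(w,z):0\le w\le\varepsilon z,\ z\le1\}.
\]
This set has diameter less than \(6\). Its inradius is \(\varepsilon/(1+\varepsilon+\sqrt{1+\varepsilon^2})\ge r\).

*Step 1: a nonconvergent curve.* Let \(F(y)=\delta y_2^2/2\), and define
\[
y(t)=\bigl(\sin(1/q(t)),\ q(t)\bigr),\qquad\dot q=-\frac{\delta q}{1+q^{-4}\cos^2(1/q)},\qquad q(0)=1.
\]
The function \(q\) stays positive and decreases to zero, so \(y(t)\) does not converge. The velocity \(\dot y\) is the orthogonal projection of \(-\nabla F(y)\) onto the tangent line of the curve. Consequently \(u:=-\dot y-\nabla F(y)\) satisfies
\[
\langle u,\dot y\rangle=0,\qquad\|u\|\le\delta q,\qquad\|\dot y\|\le\delta.
\]
Define two disjoint curves in \(\Omega\) by
\[
\gamma_0(t)=(y(t),0,e^{-t}),\qquad\gamma_1(t)=(y(t),\varepsilon e^{-t},e^{-t}).
\]

*Step 2: the costs.* Choose a cut \(\mathcal V=S_0\cup S_1\) with \(\kappa\) edges and \(|S_0|\ge N/2\). Put \(c_0=|S_1|\) and \(c_1=-|S_0|\). Let \(A\) be the closure of the union of the two curves. Define \(v(\gamma_k(t))=(u(t),0,0)/c_k\), and set \(v=0\) at the remaining points of \(A\), all of which have \(z=0\).

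The field \(v\) is continuous, and \(\|v\|\le\delta\). It also satisfies the hypothesis of Proposition 2. At a limit with \(z=0\), this holds because \(v\to0\). Near any other point, \(A\) is a single smooth arc whose tangent is orthogonal to \(v\).

Let \(\psi_0\) be the resulting extension. Choose a smooth, compactly supported cutoff \(0\le\chi\le1\) that equals one near \(A\) and is supported where \(\|\nabla\psi_0\|<2\delta\). For small \(\lambda>0\), the function \(\psi=\lambda\chi\tanh(\psi_0/\lambda)\) satisfies \(\nabla\psi=v\) on \(A\) and \(\|\nabla\psi\|\le3\delta\) everywhere. Set
\[
f_i=F(y)+(L-4)z+c_k\psi\qquad(i\in S_k).
\]
The terms containing \(\psi\) cancel in the sum, so \(f\) is a convex quadratic. On \(\Omega\), we have \(\|\nabla f_i\|\le2\delta+L-4+3N\delta\le L\). Also,
\[
\nabla f_i(\gamma_k(t))=(-\dot y(t),0,L-4)\qquad(i\in S_k).
\]

*Step 3: the coupling.* Put \(x_i(t)=\gamma_k(t)\) for \(i\in S_k\). Fix a node of \(S_1\). For each \(i\in S_0\), choose \(\kappa\) edge-disjoint paths from this node to \(i\). Each path uses exactly one cut edge, and every cut edge is used. Send one unit of flow along the part of each path that begins with its cut edge, and average these flows over \(i\in S_0\).

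The result is an antisymmetric flow \(\theta_{jl}\in[-1,1]\) that equals one on every cut edge directed from \(S_1\) to \(S_0\). Its net outflow is \(-\kappa/|S_0|\) at each node of \(S_0\), and is nonnegative on \(S_1\). Let \(e_w\) be the unit vector of the \(w\) axis. Then \(\zeta_{jl}=\theta_{jl}e_w\) defines an element of \(\partial T(\mathbf x(t))\).

*Step 4: verification.* We have
\[
x_i-\nabla f_i(x_i)-\sigma^2\zeta_i=(y+\dot y,\ w_i',\ z'),\qquad z'=e^{-t}-(L-4)\le-(L-5).
\]
On \(S_1\), \(\varepsilon w_i'\le\varepsilon^2\le1\). On \(S_0\), the bound on \(\sigma\) gives \(\varepsilon w_i'\le8r\sigma^2\kappa/N\le L/6\). Since \(L\ge6\), in both cases \(z'\le0\) and \(\varepsilon w_i'+z'\le0\). Hence \(P_W(w_i',z')=(0,0)\).

Since \(y+\dot y\in[-2,2]^2\), the projection onto \(\Omega\) is \((y+\dot y,0,0)=x_i+\dot x_i\). Thus \(\mathbf x\) solves (5). ∎

**Remark 4** Guiding a descent curve along a groove is the idea of the classical example in [23]. Here the groove is absent from the total cost and acts only because the agents never agree exactly. Letting \(r\to0\) shows that no threshold depending only on the graph, \(L\) and \(\Delta\) guarantees convergence for convex sums.

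### Convergence rates and path length

Let \(x\) be a global solution of (6). Suppose that a set \(Z\subseteq C\) contains the trajectory and a minimizer \(z^*\) of \(\phi\) on \(Z\). Suppose also that, for a.e. \(t\),
\[
\langle\xi(t),z-x(t)\rangle\le\phi(z)-\phi(x(t))\qquad(z\in Z). \tag{13}
\]
These hypotheses apply in Lemmas 2–4. Put
\[
E=\phi(x)-\phi(z^*),\qquad R^2=\|x(0)-z^*\|^2+\tfrac52E(0),\qquad G=a+\tfrac12\|\dot x\|^2.
\]
By (9) and the definition of the projection,
\[
-\dot E=G+\tfrac12\|\dot x\|^2=2G-a,\qquad G=\max_{w\in C}\bigl\{\langle\xi,x-w\rangle-\tfrac12\|x-w\|^2\bigr\}. \tag{14}
\]
Thus \(G\) is Fukushima's regularized gap function. Its descent properties for smooth data are known [12, 14]. Since \(\xi(t)\) cannot be differentiated here, we compare the trajectory with its own future.

**Lemma 2** After a change on a null set, \(G(t)+\int_0^ta\) is nonincreasing on \((0,\infty)\).

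*Proof* For \(\delta>0\), put \(q=\delta/(1-e^{-\delta})\), and let \(M_\delta\) denote averaging over \([t,t+\delta]\). Insert the point \(w\) from (7) into (14). Using (13) at \(z=x(t+\delta)\) and the Cauchy–Schwarz inequality, we get
\[
G\ge qM_\delta\bigl(G+\tfrac12\|\dot x\|^2\bigr)-\tfrac12q^2M_\delta\|\dot x\|^2.
\]
Equivalently,
\[
G-M_\delta G\ge(q-1)M_\delta\bigl(G-\tfrac q2\|\dot x\|^2\bigr).
\]
Divide by \(\delta/2\) and let \(\delta\to0\). The left side tends to \(-G'\) in distributions. Since \(q=1+\delta/2+O(\delta^2)\), the right side tends to \(a\) in \(L^1_{\rm loc}\). Hence \(G'\le-a\). ∎

From now on we use the right-continuous representative of \(G\).

**Lemma 3** We have \(\|x(t)-z^*\|\le R\) and \(\int_0^\infty E\le R^2/2\). Moreover,
\[
\|\dot x(t)\|\le\frac Rt\quad\text{for a.e. }t>0,\qquad E(t)\le\frac{R^2}{4t}\quad\text{for }t\ge1.
\]

*Proof* By (9) and (13), \(\frac d{dt}\bigl(\frac12\|x-z^*\|^2+E\bigr)\le-E\). This gives the first two assertions.

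Next, let \(V=\frac12\|x-z^*\|^2+(t+\frac54)E+t^2G\). By (9), (13) and Lemma 2, in distributions,
\[
V'\le-\bigl(t-\tfrac12\bigr)^2a-\tfrac54\|\dot x\|^2\le0.
\]
Since \(tG(t)\le\int_0^tG\le E(0)\), we have \(V(0+)=R^2/2\). Hence \(V\le R^2/2\), which gives the velocity bound.

Finally, (9) and (13) imply \(E\le a+\|\dot x\|\,\|x-z^*\|\). For a.e. \(t\ge1\), this gives \(tE\le t^2G+\frac12\|x-z^*\|^2\), and therefore \(2tE\le V\). Continuity of \(E\) completes the proof. ∎

**Lemma 4** Let \(U\) be an \(m\)-dimensional subspace with \(\operatorname{dist}(x(t),U)\le\gamma E(t)\) for all \(t\), where \(\gamma\ge0\). Then \(x\) converges, and
\[
\int_0^\infty\|\dot x\|\le\ell_{m+1}\Bigl(\|x(0)-x(\infty)\|+22\sqrt{E(0)}+\gamma R^2\Bigr).
\]

*Proof* For integers \(k\ge1\), put
\[
x_k=x(k),\quad e_k=x_{k+1}-x_k,\quad G_k=G(k),\quad s_k=\sqrt{2G_k},\quad b_k=\gamma E(k),
\]
and set \(s_0=s_1\). The sequences \(s_k\) and \(b_k\) are nonincreasing. By (14) and Lemmas 2 and 3,
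\[
\|e_k\|\le\int_k^{k+1}\|\dot x\|\le s_k,\qquad s_1\le\sqrt{2E(0)},\qquad2\sum_{k\ge1}b_k\le\gamma R^2.
\]
Lemma 2 also gives \(\int_k^{k+1}a\le G_k-G_{k+1}\). Therefore
\[
\int_k^{k+1}\phi(x)-\phi(x_{k+1})\,dt=\int_k^{k+1}(t-k)(2G-a)\,dt\ge2G_{k+1}-G_k.
\]
Integrating the second inequality in (9) and using (13), we obtain, for \(z\in Z\),
\[
\langle e_k,z-x_{k+1}\rangle+\tfrac12\|e_k\|^2\ge\phi(x_{k+1})-\phi(z)+3G_{k+1}-2G_k. \tag{15}
\]
For \(z=x_{k+1}\), this reads \(s_k^2-\|e_k\|^2\le3(s_k^2-s_{k+1}^2)\). Hence
\[
s_k\le\|e_k\|+6(s_k-s_{k+1}). \tag{16}
\]
For \(z=x_j\) with \(j\ge k+2\), (14) gives \(\phi(x_{k+1})-\phi(z)\ge G_{k+2}\). So (15) yields
\[
\langle e_k,x_j-x_{k+1}\rangle\ge4G_{k+2}-3G_k\ge-6(s_k-s_{k+2})^2. \tag{17}
\]
The last inequality is equivalent to \((3s_k-4s_{k+2})^2\ge0\).

We absorb this defect, together with the components orthogonal to \(U\), into one extra coordinate. For \(\varepsilon>0\), define
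\[
\omega_k=2b_k+\sqrt6\,(s_{k-1}-s_{k+2})+\varepsilon2^{-k},\qquad z_k=\Bigl(P_Ux_k,\ \sum_{1\le l<k}\omega_l\Bigr)\in U\times\mathbb R.
\]
The components of \(e_k\) and \(x_j-x_{k+1}\) orthogonal to \(U\) have norms at most \(2b_k\) and \(2b_{k+1}\). Thus \(\|z_{k+1}-z_k\|\ge\|e_k\|\). For \(j\ge k+2\), (17) gives
\[
\langle z_{k+1}-z_k,z_j-z_{k+1}\rangle\ge\omega_k\omega_{k+1}-4b_kb_{k+1}-6(s_k-s_{k+2})^2>0.
\]
Also, \(\sum_k\omega_k\le\gamma R^2+8s_1+\varepsilon\). Apply Lemma 1 and (16), and let \(\varepsilon\to0\):
\[
\int_1^J\|\dot x\|\le6s_1+\ell_{m+1}\bigl(\|x_1-x_J\|+\gamma R^2+8s_1\bigr).
\]
The right side is bounded in \(J\), so \(x\) has finite length and converges. Finally, \(\int_0^1\|\dot x\|\le\sqrt{E(0)}\) by (9). Letting \(J\to\infty\) and using \(2+14\sqrt2<22\) gives the claim. ∎

**Theorem 5** Under the hypotheses of Theorem 3, let \(X\) be convex and let \(f\) be convex on \(X\). Put \(R_0^2=\Delta^2+\frac52L\Delta\). Then every agent satisfies
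\[
\frac{f(x_i(t_2+t))-f^*}{N}\le\frac{R_0^2}{4t}\quad(t\ge1),\qquad\|\dot x_i(t_2+t)\|\le\frac{R_0}{t}\quad(\text{a.e. }t>0),
\]
\[
\int_{t_2}^\infty\|\dot x_i\|\le\ell_{n+1}\bigl(\Delta+22\sqrt{L\Delta}\bigr).
\]

*Proof* By Theorem 3, (12) and convexity, \(y(t_2+\cdot)\) satisfies (13) with \(\phi=(f+\sigma D)/N\) and the compact set \(Z=X\). Its initial error is at most \(L\Delta\). Apply Lemmas 3 and 4 with \(U=\mathbb R^n\) and \(\gamma=0\). ∎

For convex local data, neither Assumption 2 nor finite-time agreement is needed.

**Theorem 6** Let Assumption 1 hold, let all \(f_i,g_{ij}\) be convex, and let (1) have a KKT point. If \(\sigma>\sigma_*\), every maximal solution of (5) is global and converges to \(\mathbf x^*=\mathbf 1\otimes x^*\), where \(x^*\) is optimal for (1). With
\[
E(t)=h_\sigma(\mathbf x(t))-f^*,\qquad R^2=\operatorname{dist}\bigl(\mathbf x(0),\operatorname{argmin}_{\boldsymbol\Omega}h_\sigma\bigr)^2+\tfrac52E(0),
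\]
it satisfies
\[
E(t)\le\frac{R^2}{4t}\quad(t\ge1),\qquad\|\dot{\mathbf x}(t)\|\le\frac Rt\quad(\text{a.e. }t>0), \tag{18}
\]
\[
\int_0^\infty\|\dot{\mathbf x}\|\le\ell_{n+1}\Bigl(\|\mathbf x(0)-\mathbf x^*\|+22\sqrt{E(0)}+\frac{\sqrt N\,R^2}{\sigma^2-\sigma_*^2}\Bigr). \tag{19}
\]
If \(\sigma<\sigma_*\), no solution converges to a point \(\mathbf 1\otimes x^*\) with \(x^*\) optimal.

*Proof* By (9) and convexity, for \(\mathbf z\in\boldsymbol\Omega\),
\[
\frac d{dt}\Bigl(\tfrac12\|\mathbf x-\mathbf z\|^2+h_\sigma(\mathbf x)\Bigr)\le h_\sigma(\mathbf z)-h_\sigma(\mathbf x). \tag{20}
\]
Let \(\sigma>\sigma_*\), and take for \(\mathbf z\) the minimizer nearest to \(\mathbf x(0)\). Then (20) bounds the solution, which is therefore global. Condition (13) holds with \(Z=\boldsymbol\Omega\), so Lemma 3 gives (18).

Let \(U=\{\mathbf 1\otimes v:v\in\mathbb R^n\}\). By (2) and (4),
\[
\operatorname{dist}(\mathbf x,U)\le\sqrt N\,T(\mathbf x)\le\frac{\sqrt N\,E}{\sigma^2-\sigma_*^2}.
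\]
Lemma 4 gives convergence and (19). Since \(E\to0\), Theorem 1 identifies the limit.

If \(\sigma<\sigma_*\), choose \(\mathbf z\in\boldsymbol\Omega\) with \(h_\sigma(\mathbf z)<f^*\). Convergence to an optimal point would make the right side of (20) tend to a negative number. This is impossible, because the differentiated function would be bounded. ∎

**Remark 5** The hypotheses of [21] ensure a KKT point, and by the last assertion no valid threshold is smaller than \(\sigma_*\). By (4), the first estimate in (18) also bounds disagreement and constraint violation.

For smooth costs and restricted steps, the fixed-point analysis of [5] gives the velocity rate \(o(t^{-1/2})\). The rate \(1/t\) is classical for subgradient flows [7], which include the tangent-cone network of [18] but not (5). Length bounds are known for such flows [9, 22] and for proximal gradient iterates with small steps [3]. Applied to a stacked network state, those bounds involve a constant for dimension \(Nn\), whereas (19) involves dimension \(n+1\).

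## Examples and applications

**Example 1** (masked fractional regression) Let all agents share a compact convex set \(\Omega\), and let the \(g_{ij}\) be convex with a Slater point in \(\Omega\). Take
\[
f_i(x)=\frac{|\langle a_i,x\rangle-b_i|}{q(x)}+\psi_i(x),\qquad\sum_i\psi_i=0.
\]
Here \(q\) is a positive \(C^1\) function that is concave on \(\Omega\), and the masks \(\psi_i\) are otherwise arbitrary \(C^1\) functions, in the spirit of [13]. Each \(f_i\) is a maximum of two \(C^1\) functions, so it is regular. It need not be quasiconvex.

Suppose that \(x,z\in\Omega\) and \(f(z)<f(x)\). The function \(qf-f(x)q\) is convex on \(\Omega\), zero at \(x\) and negative at \(z\). Hence \(f'(x;z-x)<0\), which shows that \(f\) is pseudoconvex. Under (10), the network therefore converges to a global minimizer. For \(q\equiv1\) this is a masked least absolute deviation problem, and Theorem 5 also applies.

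**Example 2** (the constants in Theorem 6) Take \(\Omega_i=\mathbb R^n\), no inequality constraints, and \(f_i=\varepsilon\phi\), where \(\phi\) is convex and has a minimizer. Then \(\sigma_*=0\), and \(x_i(t)=y(\varepsilon t)\) solves (5) whenever \(\dot y\in-\partial\phi(y)\). Letting \(\varepsilon\to0\) and \(\sigma\to\infty\) shows that \(\ell_{n+1}\) in (19) cannot be replaced by a number below \(\ell_n\).

Now take \(n=1\), \(\phi=|\cdot|\) and \(x_i(0)=1\). Then \(x_i(t)=1-\varepsilon t\) for \(t\le1/\varepsilon\), and \(R^2=N(1+5\varepsilon/2)\). Evaluate \(E\) at \(t=1/(2\varepsilon)\) and the velocity as \(t\uparrow1/\varepsilon\), and let \(\varepsilon\to0\). This shows that the leading factors \(1/4\) and \(1\) in (18) cannot be reduced.

## Conclusion

For regular local data on compact sets with Slater-type conditions, and above the threshold (10), the network of [21] converges to an optimal solution whenever the feasible set is convex and the total cost is pseudoconvex. The threshold must then depend on the shape of the constraint set, and Theorem 4 determines its order for problems without inequality constraints. Convex total costs also yield \(1/t\) rates and finite path length.

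All results concern exact solutions of the differential inclusion that start in \(\boldsymbol\Omega\). We have not determined the best threshold in the presence of inequality constraints and nonconvex local data, or whether paths have finite length for every pseudoconvex total cost.
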